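# Sharp limits on improving estimators of ordered exponential location parameters with known scales under Linex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the $i$-th of $k\ge2$ ordered exponential location parameters under Linex loss. The scale parameters are known, and the Linex constant is smaller than the $i$-th sample size. We determine how small the risk of a translation equivariant estimator can be at any parameter point, given that the estimator is nowhere worse than the unrestricted best equivariant estimator. For the smallest and the largest location we solve this problem exactly, for all $k$ and all such sample sizes. The optimal estimators are explicit up to two constants and one constant, respectively. For an arbitrary component we find the asymptotic value, with its constants, as the total weight of the populations above it grows. With equally precise samples, the risk of complete pooling is asymptotically attainable once about a constant times $\ln k$ populations lie above the one of interest, and we locate this transition exactly. It follows that the truncated estimator of Bajpai, Patra and Kayal (2025) is asymptotically optimal for the largest location, while for the smallest its risk exceeds the optimum by an unbounded factor.

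## 1 Introduction

The location parameter of an exponential lifetime distribution is its guarantee time. Guarantee times are often ordered by design, for instance when one product is tested at decreasing stress levels or is made in increasing grades. An estimator that uses the ordering is usually required to do no harm: its risk must never exceed that of the estimator which ignores the ordering. Its merit is then reported as a percentage risk improvement (PRI). This paper asks how large that percentage can be.

Many improved estimators are known. Pal and Kushary (1992) and Misra and Singh (1994) treated ordered exponential locations under squared error loss. Vijayasree, Misra and Singh (1995) obtained truncated estimators for $k$ populations by the method of Brewster and Zidek (1974). Kubokawa and Saleh (1994) and Garg and Misra (2021a, b) gave sufficient conditions for improvement in general location models. Bajpai, Patra and Kayal (2025) derived truncated estimators under Linex loss and tabulated their PRIs. The ordering does not lower the minimax risk (Marchand and Strawderman, 2012). To our knowledge, the largest attainable PRI has not been determined, even for $k=2$.

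Minimizing one risk under a bound on the maximum risk is the restricted Bayes problem of Hodges and Lehmann (1952). Bickel (1983) studied it for a normal mean, and Rukhin (1987) asked how much can be gained in estimating a normal variance. We use the Hodges–Lehmann idea of certifying optimality by a prior, together with the limiting argument of Blyth (1951). The lower bound in Section 4 is a constrained risk inequality in the spirit of Brown and Low (1996).

Independent samples of sizes $n_1,\dots,n_k$ are drawn from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$. The $\sigma_j$ are known, and $\mu\in\Theta=\{\mu_1\le\dots\le\mu_k\}$. We estimate $\mu_i$ under the loss
$$e^{p(\delta-\mu_i)/\sigma_i}-p(\delta-\mu_i)/\sigma_i-1,\qquad p\ne0,\quad p<n_i .$$
The sample minima $X_{j(1)}$ are sufficient. The unrestricted best location equivariant estimator is $\delta_0=X_{i(1)}+(\sigma_i/p)\ln(1-p/n_i)$, and it has a constant risk $r$.

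Let $\mathcal D$ be the class of estimators that are equivariant under a common shift of all observations and satisfy $R(\mu,\delta)\le r$ on $\Theta$. Put
$$\rho_i=\inf_{\delta\in\mathcal D}\ \inf_{\mu\in\Theta}R(\mu,\delta).$$
The largest attainable PRI is then $100(1-\rho_i/r)$. Throughout,
$$a=\frac p{n_i},\qquad b=-\frac{\ln(1-a)}a,\qquad \lambda_j=\frac{n_j/\sigma_j}{n_i/\sigma_i},\qquad \Lambda=\sum_{j=1}^k\lambda_j,\qquad N=\sum_{j\ge i}\lambda_j .$$
Our contributions are the following.

(i) We find $\rho_1$ and $\rho_k$ exactly and construct estimators that attain them (Theorems 3.1 and 3.2).

(ii) For fixed $a$ and any component, we prove that as $N\to\infty$,
$$\rho_i\sim a^2\Big(\frac1{2\Lambda^2}+\frac{e^{-1-bN}}{N^2}\Big).$$
When all $\lambda_j=1$, this gives a transition at $k-i\sim(2/b)\ln k$ (Theorem 4.2 and Corollary 4.3).

(iii) We compare these limits with the truncated estimators (Corollary 5.1). In the limit $a\to0$, no member of $\mathcal D$ improves on $\delta_0$ for $\mu_k$ by more than $1-2/e\approx26.4\%$, and truncation reaches this value as $\Lambda\to\infty$. For $\mu_1$, truncation cannot exceed $2/e\approx73.6\%$, whereas the optimum tends to $100\%$.

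Section 2 reduces the problem and gives an optimality criterion. Section 3 treats the extreme components, and Section 4 a general component. Section 5 contains the comparison, Section 6 covers censored and record data, and Section 7 concludes.

## 2 Reduction of the estimation problem

Multiply all observations and locations by $n_i/\sigma_i$, and call the rescaled minima $X_j$. Then $X_j-\mu_j$ is exponential with rate $\lambda_j$, and the loss is $L(\delta-\mu_i)$ with
$$L(x)=e^{ax}-ax-1,\qquad a<1,\quad a\neq0.$$
Let $\xi_\lambda$ denote an exponential variable with rate $\lambda$, and write $\xi=\xi_1$. For $\lambda\ge1$ define
$$g(x)=\frac{e^{ax}-1}a,\qquad b_\lambda=-\frac{\ln(1-a/\lambda)}a,\qquad r_\lambda=ab_\lambda-\frac a\lambda,\qquad v_\lambda=EL(\xi_\lambda)=\frac{a^2}{\lambda(\lambda-a)}.$$
The function $g$ is increasing, and $b_\lambda$ is positive and decreasing in $\lambda$. We have $b=b_1$, $r=r_1=L(-b)$ and $g(b)=1/(1-a)$. As $\lambda\to\infty$, $b_\lambda\sim1/\lambda$ and $r_\lambda\sim a^2/(2\lambda^2)$. Direct calculation gives
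$$EL(\xi_\lambda-b_\lambda+x)=r_\lambda+L(x).\tag{2.1}$$

We use the lack of memory property in the following form. For any index set $S$, the variable $\min_{j\in S}(X_j-\mu_j)$ is exponential with rate $\lambda_S=\sum_{j\in S}\lambda_j$, and it is independent of the differences of the $X_j$, $j\in S$.

### 2.1 Reduction to equal locations

Given $\delta\in\mathcal D$ and $\mu\in\Theta$, put $\delta'(x)=\delta(x+\mu)-\mu_i$. Then $R(\mu',\delta')=R(\mu'+\mu,\delta)$. Since $\Theta$ is closed under addition, $\delta'\in\mathcal D$, and $R(0,\delta')=R(\mu,\delta)$.

Let $M=\min_jX_j$, and let $\delta_P=M-b_\Lambda$ be the pooled estimator. For equivariant $\delta$, the variable $\delta-\delta_P$ is a function of the differences, so it is independent of $M$ when $\mu=0$. Together with (2.1), this proves the following lemma.

**Lemma 2.1.** *We have $\rho_i=\inf_{\delta\in\mathcal D}R(0,\delta)$. Every equivariant $\delta$ satisfies*
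$$R(0,\delta)=r_\Lambda+E_0L(\delta-\delta_P).\tag{2.2}$$

### 2.2 Reduction to two populations

The variable $V=\min_SX_j-\min_S(X_j-\mu_j)$ is a function of the differences. Hence
$$\min_{j\in S}X_j=V+\xi_{\lambda_S},\qquad V\text{ independent of }\xi_{\lambda_S},\qquad \min_S\mu_j\le V\le\max_S\mu_j.\tag{2.3}$$

In the rest of this section and in Section 3, let $i\in\{1,k\}$. Put
$$Z=\min_{j\ne i}X_j,\qquad D=X_i-Z,\qquad \nu=\Lambda-1,\qquad K=\nu/\Lambda .$$
Consider the submodel $\mu_j=\mu_i-\eta$ for all $j\ne i$. Here $\eta\in H$, where $H=[0,\infty)$ if $i=k$ and $H=(-\infty,0]$ if $i=1$.

By (2.3), the risk of a function of $(X_i,Z)$ at any $\mu\in\Theta$ is an average of its risks in the submodel. Conversely, in the submodel the vector $(X_j-Z)_{j\neq i}$ has a fixed law and is independent of $(X_i,Z)$. By Jensen's inequality, averaging an estimator over this vector does not increase its risk there. It therefore suffices to study, in the submodel, the estimators
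$$\delta_u=X_i-b_\Lambda-u(D).$$
The estimator $\delta_0$ corresponds to the constant $u_0=b-b_\Lambda>0$, which satisfies $g(u_0)=Kg(b)$.

The density of $D$ is $Kf(x-\eta)$, where $f(x)=e^{-x}$ for $x\ge0$ and $f(x)=e^{\nu x}$ for $x<0$. Also $X_i-\mu_i=(D-\eta)^++\xi_\Lambda$, with independent summands. By (2.1),
$$R(\eta,\delta_u)=r_\Lambda+K\int L\big((x-\eta)^+-u(x)\big)f(x-\eta)\,dx=:r+K\Delta_u(\eta).\tag{2.4}$$

**Lemma 2.2.** *For $i\in\{1,k\}$, we have $\delta_u\in\mathcal D$ if and only if $\Delta_u\le0$ on $H$. Moreover, $\rho_i$ is the infimum of $r+K\Delta_u(0)$ over such $u$.*

We shall check the condition $\Delta_u\le0$ through a differential identity. Let $u$ be continuous and bounded on $(-\infty,0]$, with $u(x)$ or $u(x)-x$ bounded on $[0,\infty)$. Put $h(x)=L(-u(x))-L(-u_0)$ and
$$F(\eta)=a\int_\eta^\infty\big(e^{-au(x)}-e^{-au_0}\big)e^{-(1-a)(x-\eta)}dx,$$
$$G(\eta)=\int_\eta^\infty\big(u_0-u(x)\big)e^{-(x-\eta)}dx,\qquad B(\eta)=\int_{-\infty}^\eta h(x)e^{-\nu(\eta-x)}dx.$$
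Note that $a(e^{-au}-e^{-au_0})$ has the sign of $u_0-u$. We have $\Delta_u=F/a-aG+B$, and
$$F'=(1-a)F-a(e^{-au}-e^{-au_0}),\qquad G'=G-(u_0-u),\qquad B'=-\nu B+h.\tag{2.5}$$
Consequently,
$$\big(e^{-\eta}\Delta_u(\eta)\big)'=-e^{-\eta}J(\eta),\qquad J=F+\Lambda B.\tag{2.6}$$

### 2.3 A general optimality result

For a measure $\pi$, let $m(x)=\int f(x-\eta)\,\pi(d\eta)$, and define the Bayes rule $u_\pi$ by
$$m(x)e^{au_\pi(x)}=\int e^{a(x-\eta)^+}f(x-\eta)\,\pi(d\eta).\tag{2.7}$$
Lebesgue measure on $\mathbb R$ gives $u_\pi\equiv u_0$. For every real $z$,
$$\int\Big[L\big((x-\eta)^+-z\big)-L\big((x-\eta)^+-u_\pi(x)\big)\Big]f(x-\eta)\,\pi(d\eta)=m(x)L\big(u_\pi(x)-z\big).\tag{2.8}$$

**Theorem 2.3.** *Let $t>0$ and $I=\{\eta\in H:|\eta|\ge t\}$. Let $\pi$ consist of a mass $w_0>0$ at $0$, a nonnegative mass at the endpoint of $I$, and Lebesgue measure on $I$. Suppose that $\Delta_{u_\pi}=0$ on $I$. Then every $u$ with $\Delta_u\le0$ on $I$ satisfies $\Delta_u(0)\ge\Delta_{u_\pi}(0)$, with equality only if $u=u_\pi$ a.e.*

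**Proof.** Let $\pi_\varepsilon(d\eta)=e^{-\varepsilon|\eta|}\pi(d\eta)$, with corresponding $m_\varepsilon$ and $u_\varepsilon$. Let $\bar x$ be the point of $H$ nearest to $x$. Normalize the measures $f(x-\eta)\pi(d\eta)$ and $e^{a(x-\eta)^+}f(x-\eta)\pi(d\eta)$ to have mass one. Neither changes when $x$ is replaced by $\bar x$.

For $x\in H$ the normalizing constants are bounded away from zero. The two kernels decay exponentially, and $\pi$ has bounded mass on unit intervals. So under both probability measures $|\eta-\bar x|$ has an exponential tail, uniformly in $x$. The mean of $e^{-\varepsilon|\eta|}$ under either is therefore $e^{-\varepsilon|\bar x|}(1+O(\varepsilon))$. By (2.7), $\sup_x|u_\varepsilon-u_\pi|=O(\varepsilon)$.

Since $\int m_\varepsilon\,dx=O(1/\varepsilon)$, we get $\int m_\varepsilon L(u_\varepsilon-u_\pi)\,dx=O(\varepsilon)$. Applying (2.8) to the finite measure $\pi_\varepsilon$, once with $z=u(x)$ and once with $z=u_\pi(x)$, gives
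$$w_0\big(\Delta_u(0)-\Delta_{u_\pi}(0)\big)\ge\int(\Delta_u-\Delta_{u_\pi})\,d\pi_\varepsilon=\int m_\varepsilon L(u_\varepsilon-u)\,dx-O(\varepsilon).$$
By Fatou's lemma, the left side is at least $\int mL(u_\pi-u)\,dx$. Both assertions follow. ∎

## 3 Optimal estimation of the extreme location parameters

### 3.1 Estimation of the largest location parameter

Let $i=k$. For $t\ge b$ put $C_t=g(t)/g(u_0)-1>0$. Define $u_t(x)=0$ for $x\le0$, $u_t(x)=u_0$ for $x\ge t$, and
$$g\big(u_t(x)\big)=\frac{g(x)}{1+C_te^{-\Lambda(t-x)}},\qquad0<x<t.\tag{3.1}$$
This function is continuous.

*Step 1: $u_t$ is a Bayes rule.* Let $\omega=g(b)/g(t)\in(0,1]$. Let $\pi$ consist of mass $\omega e^t$ at $0$, mass $1-\omega$ at $t$, and Lebesgue measure on $(t,\infty)$. Clearly $u_\pi=0$ on $(-\infty,0]$. On $(0,t)$ we have $m=m_0+m_1$, where
$$m_0=\omega e^{t-x},\qquad m_1=(K^{-1}-\omega)e^{-\nu(t-x)}.$$
There $g(u_\pi)=g(x)m_0/m$, which is (3.1). For $x\ge t$, the identity $\omega e^{at}+1-\omega=1/(1-a)$ shows that the two atoms contribute to $m$ and to the right side of (2.7) exactly what Lebesgue measure on $(-\infty,t)$ would. Hence $u_\pi=u_0$ there, and $u_\pi=u_t$ everywhere.

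*Step 2: choice of $t$.* We require $B(t)=0$, that is,
$$\int_0^tL\big(-u_t(x)\big)e^{-\nu(t-x)}dx=\frac{L(-u_0)}\nu.\tag{3.2}$$
Since $(\ln g)'=a+1/g$, the function $\ln g(u_t)$ is strictly concave on $(0,t]$. Its left derivative at $t$ is $-(1-\omega)(\Lambda-a)$. For $t=b$ this derivative is zero, so $u_t<u_0$ on $(0,t)$, and the left side of (3.2) is the smaller side.

Now fix $x>0$ and let $t\to\infty$. Then $g(u_t(t-x))$ tends to $g(u_0)e^{(\Lambda-a)x}$ if $a>0$, and to $g(u_0)(1+C_\infty)/(1+C_\infty e^{-\Lambda x})$ if $a<0$. Both limits exceed $g(u_0)$. By Fatou's lemma, the left side of (3.2) is eventually the larger side. So (3.2) has a root $t>b$. Fix any such root and write $u=u_t$.

*Step 3: shape of $u$.* On $[b,\infty)$ we have $(\ln g)'\le1$, so $e^{t-b}\ge1/\omega$. For $0<x\le b$ it follows that
$$\frac{m_0}{\nu m_1}=\frac{\omega e^{\Lambda(t-x)}}{1+\nu(1-\omega)}\ge\frac{\omega^{-\nu}}{1+\nu(1-\omega)}\ge1 ,$$
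where the last step uses the convexity of $\omega^{-\nu}$. Therefore
$$g\big(u(x)\big)\ge Kg(x),\qquad0<x\le b.\tag{3.3}$$
In particular, $u(b)\ge u_0$. By concavity, there is $s\in(0,b]$ such that $u$ increases from $0$ to $u_0$ on $[0,s]$ and $u\ge u_0$ on $[s,\infty)$.

*Step 4: the risk condition.* For $\eta\ge t$ we have $F=G=B=0$, so $\Delta_u=0$. For $s\le\eta\le t$ we have $F\le0$ and $B(\eta)=-\int_\eta^th(x)e^{\nu(x-\eta)}dx\le0$, so $J\le0$.

Let $0\le\eta<s$. Discard the nonpositive contribution of $x>s$ to $F$, and for $x<s$ write
$$a\big(e^{-au(x)}-e^{-au_0}\big)=\int_x^sa^2e^{-au(z)}u'(z)\,dz.$$
Interchange the integrals, and use $\int_0^{z-\eta}e^{-(1-a)x}dx\le g(z)$ and (3.3). This gives
$$F(\eta)\le\int_\eta^sa^2e^{-au(z)}u'(z)g(z)\,dz\le\frac1K\int_\eta^sa^2e^{-au}g(u)\,u'\,dz=-\frac{h(\eta)}K .$$
The last equality holds because $\frac d{du}L(-u)=a^2e^{-au}g(u)$. As $h$ is nondecreasing on $(-\infty,s]$, we also have $\Lambda B(\eta)\le h(\eta)/K$.

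Thus $J\le0$ on all of $[0,t]$. By (2.6), $e^{-\eta}\Delta_u$ is nondecreasing on $[0,t]$, and it vanishes at $t$. Hence $\Delta_u\le0$ on $H$.

Lemma 2.2 and Theorem 2.3 now apply. Distinct roots of (3.2) would give distinct continuous minimizers, so the root is unique. We have proved the following.

**Theorem 3.1.** *Let $i=k$. Equation (3.2) has a unique root $t>b$. The estimator $\delta_k^*=X_k-b_\Lambda-u_t(D)$ belongs to $\mathcal D$, and*
$$\rho_k=R(0,\delta_k^*)=r_\Lambda+K\int_0^\infty L\big(x-u_t(x)\big)e^{-x}dx .$$

### 3.2 Estimation of the smallest location parameter

Let $i=1$. For $0\le w\le1/\nu$, define $U_w(x)=u_0$ for $x\le0$ and
$$U_w(x)=\frac1a\ln\frac{\big(\frac1{1-a}+w\big)e^{ax}+\big(\frac1\nu-w\big)e^{\Lambda x}}{1+w+\big(\frac1\nu-w\big)e^{\Lambda x}},\qquad x>0.\tag{3.4}$$
For $0\le t\le\infty$, put $U_{w,t}(x)=U_w(\min\{x,t\})+(x-t)^+$.

Our rule will be $u(x)=U(x+t)$, where $U=U_{w,t}$ with $t$ finite. Since $\Delta_u(\eta)=\Delta_U(\eta+t)$, we work with $U$ on the parameter half-line $(-\infty,t]$. The functions $F,G,B,J$ below refer to $U$.

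*Step 1: $U$ is a Bayes rule.* Let $\pi$ consist of Lebesgue measure on $(-\infty,0)$, mass $w$ at $0$, and mass $(1/\nu-w)e^{\nu t}$ at $t$. For $x\le0$ the atoms contribute what Lebesgue measure on $(0,\infty)$ would, so $u_\pi=u_0$. For $0<x\le t$, formula (2.7) gives (3.4). For $x>t$ it gives $u_\pi(x)=u_\pi(t)+x-t$. Thus $u_\pi=U$.

*Step 2: shape of $U_w$.* Let $w<1/\nu$. Then $U_w>0$ and $U_w(\infty)=0$. On $(0,\infty)$, differentiation gives $U_w'=1-\Lambda qy$, where
$$q=\frac{(1/\nu-w)e^{\Lambda x}}{1+w+(1/\nu-w)e^{\Lambda x}},\qquad y=\frac{1-e^{-a(U_w+b_\Lambda)}}a>0 .$$
In particular, $U_w'(0+)=\nu w$. At any zero of $U_w'$ we have $U_w''=-\Lambda q'y<0$.

It follows that $U_0$ is strictly decreasing on $(0,\infty)$. For $0<w<1/\nu$, the function $U_w$ first increases and then decreases. In that case there is $s=s(w)>0$ such that
$$U_w>u_0\ \text{ on }(0,s),\qquad U_w<u_0\ \text{ and }\ U_w'<0\ \text{ on }(s,\infty).\tag{3.5}$$

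*Step 3: choice of $(w,t)$.* Put $W=\xi+u_0-U_{w,t}(\xi)=\int_0^{\min\{\xi,t\}}\Lambda qy\,dx$. We require $G(0)=F(0)=0$, that is,
$$EW=E\xi,\qquad Ee^{aW}=Ee^{a\xi}.\tag{3.6}$$
Since $0\le W\le\xi+u_0$, both left sides are continuous in $(w,t)\in[0,1/\nu]\times[0,\infty]$.

For $w<1/\nu$, the mean $EW$ increases strictly with $t$, starting from $0$. At $t=\infty$ it exceeds $1$ when $w=0$, and it equals $0$ when $w=1/\nu$. Let $w^*\in(0,1/\nu)$ be the least $w$ for which $EW=1$ at $t=\infty$. For each $w\in[0,w^*]$ there is then a unique $t(w)\in(0,\infty]$ with $EW=1$. It is continuous in $w$ by compactness and uniqueness, and it is finite for $w<w^*$.

Along this curve, for any real $z$,
$$Ee^{aW}-Ee^{a\xi}=e^{az}\big[EL(W-z)-EL(\xi-z)\big].\tag{3.7}$$
We find the sign at the two ends by a cut argument of the kind used by Karlin and Novikoff (1963).

- At $w=0$, take $z=t+u_0-U_0(t)$. Then $\xi<W\le z$ if $0<\xi\le t$, and $W=z$ if $\xi>t$. So (3.7) is negative.
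- At $w=w^*$, take $z=s(w^*)$. By (3.5), $W<\xi$ if $0<\xi<z$, and $W>\xi$ if $\xi>z$. So (3.7) is positive.

Hence (3.6) has a solution in $(0,1/\nu)\times(0,\infty)$. Fix any such solution. Necessarily $t>s$, since otherwise $W<\xi$ almost surely.

*Step 4: the risk condition.* For $\eta\le0$ we have $F=G=B=0$, so $\Delta_U=0$. Next, integrate (2.8) with $z=u_0$ over $x>0$. The double integral converges absolutely, and $U=u_0$ for $x\le0$. We obtain
$$(1/\nu-w)e^{\nu t}\Delta_U(t)=\int\Delta_U\,d\pi=-\int_0^\infty mL(U-u_0)\,dx<0.$$

It remains to treat $0<\eta<t$. For $0<\eta\le s$, the identity $F(0)=0$ and (3.5) give
$$F(\eta)=-a\int_0^\eta\big(e^{-aU(x)}-e^{-au_0}\big)e^{(1-a)(\eta-x)}dx>0.$$
Also $B(\eta)>0$, so $J>0$ on $(0,s]$. On $(s,t)$, the equations (2.5) and the identity $(\Lambda-a)e^{-au_0}=\Lambda(1-a)$ give
$$J''+(\nu-1+a)J'-\nu(1-a)J=\Lambda\big[a^2yU'-(1-a)L(u_0-U)\big]<0 .$$
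So $J$ has no nonpositive local minimum in $(s,t)$. Once $J$ becomes nonpositive, it therefore stays nonpositive up to $t$.

By (2.6), $e^{-\eta}\Delta_U$ attains its maximum over $[0,t]$ at an endpoint. Both endpoint values are nonpositive. Hence $\Delta_U\le0$ on $(-\infty,t]$.

Lemma 2.2 and Theorem 2.3 apply after translation by $t$. The unique minimizer $u$ determines $t$ and $w$, because it first leaves $u_0$ at $-t$ and does so with slope $\nu w$. This proves the next theorem.

**Theorem 3.2.** *Let $i=1$. The equations (3.6) have a unique solution $(w,t)\in(0,1/\nu)\times(0,\infty)$. The estimator*
$$\delta_1^*=M-b_\Lambda-U_w\big(t+\min\{D,0\}\big)$$
*belongs to $\mathcal D$, and*
$$\rho_1=R(0,\delta_1^*)=r_\Lambda+K\Big[L\big(-U_w(t)\big)+\int_{-\infty}^tL\big(-U_w(x)\big)e^{-\nu(t-x)}dx\Big].$$

**Remark 3.1.** In both theorems the optimal $u$ is unique and is not monotone. So no estimator $\delta_u$ with monotone $u$ is optimal. This covers the truncated estimators and, for $k=2$, the monotone classes of Garg and Misra (2021a).

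## 4 Estimation of a general location parameter

Let $i$ be arbitrary. Put
$$\ell=\Lambda-N,\qquad T=\min_{j\ge i}X_j,\qquad A_N=e^{-bN}v_N.$$

### 4.1 A lower bound

Let $i\ge2$, $\delta\in\mathcal D$ and $\psi=\delta-\delta_P$. For $\theta\ge0$, write $P_\theta$ and $E_\theta$ for the model with $\mu_j=0$ for $j<i$ and $\mu_j=\theta$ for $j\ge i$.

By Jensen's inequality, $L(E_\theta\delta-\theta)\le r=L(-b)$, so $E_\theta\delta\ge\theta-b$. Also $E_\theta\delta_P\le E_\theta\min_{j<i}X_j=1/\ell$. Put $\tau=b+1/\ell+1/N$ and $\psi_*=(T-\tau)^+$. Then
$$E_\theta\psi\ge\theta-b-1/\ell=E_\theta\psi_*\qquad\text{for all }\theta\ge\tau.$$
Now $P_0(\,\cdot\,\cap\{T>\theta\})=e^{-N\theta}P_\theta(\cdot)$ and $L'(\psi_*)=\int_\tau^\infty L''(\theta-\tau)\mathbf 1\{T>\theta\}\,d\theta$. By convexity,
$$E_0L(\psi)-E_0L(\psi_*)\ge E_0\big[L'(\psi_*)(\psi-\psi_*)\big]=\int_\tau^\infty L''(\theta-\tau)e^{-N\theta}E_\theta(\psi-\psi_*)\,d\theta\ge0 .$$
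Fubini's theorem applies because $a<N$ and the risk bound gives $E_\theta|\psi-\psi_*|=O(1+\theta)$. Finally, $E_0L(\psi_*)=e^{-N\tau}v_N$. Lemma 2.1 yields the following bound.

**Theorem 4.1.** *For $2\le i\le k$, we have $\rho_i\ge r_\Lambda+e^{-1-N/\ell}A_N$.*

### 4.2 Estimators that attain the bound asymptotically

Let $i<k$. In this subsection put $\nu=N-1$, $Z_+=\min_{j>i}X_j$ and, if $i\ge2$, $Z_-=\min_{j<i}X_j$. To check membership in $\mathcal D$ we take $\mu_i=0$. By (2.3) we may also take $Z_-=-\alpha_-+\xi_\ell$ and $Z_+=\alpha_++\xi_\nu$, with constants $\alpha_\pm\ge0$.

For a fixed number $z$, let $\chi(z)=EL(\min\{\xi,z\}-b)-r$. By (2.1) and the identity $L(z-b)=r+L(z)-a^2g(z)$,
$$\chi(z)=\begin{cases}L(z)-a^2g(z)>0,&z<0,\\-a^2e^{-z}g(z)\le0,&z\ge0.\end{cases}\tag{4.1}$$

**(a) Large $\ell$.** Fix $c\in(0,1)$ and define
$$T_c=\min\{X_i,\ Z_+-c/\nu\},\qquad\delta^{(c)}=\max\{M-b_\Lambda,\ T_c-b\}.$$

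We first show that $T_c-b\in\mathcal D$ for large $\nu$. Its risk minus $r$ is a positive multiple of $\int_{\alpha_+-c/\nu}^\infty\chi(z)e^{-\nu z}dz$. This integral is negative if $\alpha_+\ge c/\nu$. Otherwise it is at most its value at $\alpha_+=0$. Since $\chi$ is Lipschitz on $[-1,\infty)$, with $\chi(0)=0$ and $\chi'(0)=-a^2$,
$$\nu^2\int_{-c/\nu}^\infty\chi(z)e^{-\nu z}dz\longrightarrow-a^2\int_{-c}^\infty xe^{-x}dx=-a^2(1-c)e^c<0 .$$
This proves the claim.

For $\delta^{(c)}$, condition on the sign of $Z_-$, which is independent of $T_c$. On $\{Z_-\le0\}$ we have $M-b_\Lambda<0$, so taking the maximum cannot increase the loss of $T_c-b$. The conditional risk is then at most $r$.

Given $\{Z_->0\}$, we have $0\le M\le\min\{Z_-,X_i\}$, and the last variable is exponential with rate $\ell+1$. The inequality $L(\max\{x,y\})\le L(x)+L(y^+)$ bounds the conditional risk by
$$L(-b_\Lambda)+v_{\ell+1}+EL\big((\xi-b)^+\big).$$
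The last term equals $A_1$, and $A_1<EL(\xi-b)=r$. The first two terms tend to $0$ as $\ell\to\infty$. Hence $\delta^{(c)}\in\mathcal D$ once $\ell$ and $N$ exceed constants depending only on $a$ and $c$.

At $\mu=0$ we have $M\ge0$ and $P_0(T_c>x)=e^{-c-Nx}$ for $x\ge0$. By (2.2),
$$R(0,\delta^{(c)})\le r_\Lambda+E_0L\big((T_c-b+b_\Lambda)^+\big)=r_\Lambda+e^{-c+Nb_\Lambda}A_N.\tag{4.2}$$

**(b) Bounded $\ell$.** Here we ignore the populations $j<i$. Fix $\kappa>0$ so small that
$$\kappa L(-b-\kappa)+\max\{L(\kappa),L(-\kappa)\}\le r.\tag{4.3}$$
Put $\zeta=\kappa-\ln(1+g(\kappa))$. Since $a<1$, we have $0<\zeta<\kappa$. Let $N$ be so large that $b_N\le\kappa-\zeta$, and define
$$\tilde\delta=\begin{cases}T-b_N,&X_i>Z_+-\zeta,\\ \min\{X_i,Z_+-\kappa\}-b,&\text{otherwise.}\end{cases}$$

Condition on $Z_+=z\ge0$. Suppose first that $z\le\kappa$. The error on the first branch lies in $[-\kappa,\kappa]$. The second branch has probability at most $\kappa$, and its error lies in $[-b-\kappa,-b]$. By (4.3), the conditional risk is at most $r$.

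Suppose next that $z=\kappa+x$ with $x>0$. Then $\tilde\delta$ differs from $\min\{X_i,x\}-b$ only on the first branch, which has probability $e^{-x}/(1+g(\kappa))$. There the error of $\tilde\delta$ lies in $[0,z]$, so the loss increases by at most
$$L(x+\kappa)-L(x-b)=L(\kappa)-r+a^2g(x)\big(1+g(\kappa)\big)\le a^2g(x)\big(1+g(\kappa)\big).$$
By (4.1), the conditional risk is at most $r+\chi(x)+a^2e^{-x}g(x)=r$. Thus $\tilde\delta\in\mathcal D$.

At $\mu=0$ the second branch has probability at most $e^{-\nu\zeta}$, and on it $\tilde\delta-(T-b_N)\in[-b-\kappa,0]$. Applying (2.2) to the populations $j\ge i$ gives
$$R(0,\tilde\delta)\le r_N+L(-b-\kappa)e^{-\nu\zeta}.\tag{4.4}$$

**Theorem 4.2.** *Fix $a$. Along any sequence of choices of $k$, $i$ and the $\lambda_j$ for which $N\to\infty$,*
$$\rho_i=(1+o(1))\,a^2\Big(\frac1{2\Lambda^2}+\frac{e^{-1-bN}}{N^2}\Big).$$

**Proof.** The assertion is that $\rho_i\sim r_\Lambda+e^{-1}A_N$. By passing to subsequences, it suffices to treat three cases.

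If $\ell\ge N^2$, then $N/\ell\to0$ and $Nb_\Lambda\to0$. Use Theorem 4.1 and (4.2), and then let $c\uparrow1$.

If $\ell<N^2$ and $\ell\to\infty$, then $A_N=o(r_\Lambda)$ and $Nb_\Lambda$ is bounded. Use $\rho_i\ge r_\Lambda$ and (4.2).

If $\ell$ is bounded, then $A_N=o(r_\Lambda)$ and $r_N\sim r_\Lambda$. Use $\rho_i\ge r_\Lambda$ and (4.4). ∎

The number $r_\Lambda$ is the best equivariant risk when all locations are known to be equal. If $N$ stays bounded while $\Lambda\to\infty$, Theorem 4.1 gives $\rho_i/r_\Lambda\to\infty$. Combining this with Theorem 4.2, we obtain the following corollary.

**Corollary 4.3.** *Fix $a$, and let all $n_j/\sigma_j$ be equal, so that $\Lambda=k$ and $N=k-i+1$. If $k\to\infty$ and $bN+2\ln(N/k)\to x\in[-\infty,\infty]$, then*
$$\rho_i/r_k\longrightarrow1+2e^{-1-x}.$$
*In particular, for fixed $\varepsilon>0$, the ratio tends to $1$ if $k-i\ge(2/b+\varepsilon)\ln k$, and to $\infty$ if $k-i\le(2/b-\varepsilon)\ln k$.*

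## 5 Comparison with the truncated estimators

In our units, the truncations of $\delta_0$ proposed by Bajpai, Patra and Kayal (2025, Section 3.1) are
$$\delta_i^{\rm tr}=\min\{X_i-b,\ T-b_\Lambda\}\quad(i<k),\qquad\delta_k^{\rm tr}=\max\{X_k-b,\ M-b_\Lambda\}.$$
They print the constant in $\delta_0$ as $p^{-1}\ln(1-p\sigma_i/n_i)$. For the scaled loss this is the risk-minimizing constant when $\sigma_i=1$, and we use the risk-minimizing constant for all $\sigma_i$. PRIs computed from the printed constant with $\sigma_i\ne1$ are therefore not comparable with our bounds.

Put
$$\beta=\frac{A_1}r=\frac{a^2(1-a)^{1/a-1}}{-a-\ln(1-a)}\in(0,1).$$
As $a\to0$, $\beta\to2/e$. Returning to the notation of Section 3, formula (2.4) gives
$$R(0,\delta_1^{\rm tr})=r-Ke^{-u_0}v_1,\qquad R(0,\delta_k^{\rm tr})=r_\Lambda+Ke^{-u_0}v_1.\tag{5.1}$$

**Corollary 5.1.** *Fix $a$.*

*(i) For $i<k$, the PRI of $\delta_i^{\rm tr}$ is at most $100\beta$ at every $\mu$. The largest attainable PRI tends to $100$ as $N\to\infty$.*

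*(ii) For $i=k$, no member of $\mathcal D$ has PRI above $100(1-\beta)$ at any $\mu\in\Theta$. The PRI of $\delta_k^{\rm tr}$ at $\mu=0$ tends to this value as $\Lambda\to\infty$.*

**Proof.** (i) Since $\delta_i^{\rm tr}\le X_i-b$, its risk is at least $EL(\min\{\xi-b,0\})=r-A_1$. On the other hand, $\rho_i\to0$ by Theorem 4.2.

(ii) The limit follows from (5.1), so it remains to prove $\rho_k\ge A_1$. If $\nu'>\nu$, then $\xi_\nu$ has the law of $\xi_{\nu'}+V$, where $V$ is independent of $\xi_{\nu'}$, equals $0$ with probability $\nu/\nu'$, and is otherwise exponential with rate $\nu$. Adding $V$ to $Z$ and applying Jensen's inequality shows that $\rho_k$ is nonincreasing in $\nu$. It therefore suffices to let $\nu\to\infty$, in which case $u_0\to b$.

Equation (3.2) can be written as
$$\int_0^{\nu t}L\big(-u_t(t-x/\nu)\big)e^{-x}dx=L(-u_0).$$
Suppose that $C_t\to C\in(0,\infty]$ along a subsequence. For $x>0$, the quantity $g(u_t(t-x/\nu))$ then tends to $g(b)(1+C)/(1+Ce^{-x})$, read as $g(b)e^x$ if $C=\infty$. This limit exceeds $g(b)$, which contradicts Fatou's lemma. So $C_t\to0$, that is, $t\to b$. By Theorem 3.1,
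$$\rho_k\ge K\int_t^\infty L(x-u_0)e^{-x}dx\longrightarrow A_1.\qquad∎$$

### A numerical illustration

The table gives PRIs at equal locations, for equal $n_j/\sigma_j$, in the squared error limit $a\to0$. The starred entries are approximate. They come from Simpson's rule applied to the limiting forms of (3.6) and (3.2), whose solutions are $(w,t)\approx(0.49,2.85)$ and $t\approx1.72$. No proof depends on them.

| | $\mu_1$, truncated | $\mu_1$, optimal | $\mu_k$, truncated | $\mu_k$, optimal |
|---|---|---|---|---|
| $k=2$ | 60.7 | 71* | 14.3 | 16* |
| $k\to\infty$ | 73.6 | 100 | 26.4 | 26.4 |

## 6 Application to life testing sampling schemes

Under Type-II and progressive Type-II censoring, the first failure time in sample $j$ is distributed as $\mu_j$ plus an exponential variable with rate $n_j/\sigma_j$. The later spacings are independent of it, and their law does not involve $\mu_j$. When the scales are known, averaging an estimator over these spacings preserves equivariance and does not increase risk. All the results above therefore hold unchanged.

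For upper record values the same argument applies to the first record. The results then hold with every $n_j$ replaced by $1$, provided $p<1$.

## 7 Conclusions

For known scales, we have determined the largest risk improvement available to an equivariant estimator that is nowhere worse than $\delta_0$. The answer is exact for the two extreme locations. For any component it is asymptotically exact as $N\to\infty$. With many equally precise samples, truncation is nearly the best one can do for the largest location. For all but the top $(2/b+o(1))\ln k$ components, however, the risk at equal locations can be brought asymptotically down to that of complete pooling, while the risk of truncation stays bounded away from zero. We have not obtained exact finite-sample values for interior components, and we have not treated unknown scales.
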